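\documentclass[10pt,a4paper,twocolumn,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}

\newcounter{tlc}
\newtheorem{theorem}[tlc]{Theorem}
\newtheorem{lemma}[tlc]{Lemma}
\newtheorem*{example}{Example}
\newcommand{\inlineheading}[1]{\vspace{0.5em}\textbf{#1}}
\newcommand{\mainresult}[2]{\begin{quote}\emph{Result #1)} #2\end{quote}}
\newcommand{\kB}{k_\mathrm{B}}
\newcommand{\Dc}{\mathcal{D}_{\rm c}}
\newcommand{\Dq}{\mathcal{D}_{\rm q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Cov}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Pattern manipulations that are free for quantum machines\\ and almost maximally costly for classical ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A machine that writes a pattern using predictive memory generally wastes heat, but a classical machine can avoid this by fixing its outputs in advance.
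Here we consider machines that must respond to what they read. They receive independent random symbols, see each cell of the tape once, and overwrite it according to prescribed input--output statistics.
Starting from Landauer's principle, we derive the least heat with which classical machines of any finite memory can do this, one cell at a time, to arbitrary accuracy.
We then turn each no-signalling correlation with positive marginals into such a task. Its classical limit vanishes exactly when the correlation is Bell local, and its quantum limit vanishes exactly when the correlation is a limit of quantum ones. As a consequence, the quantum limit is uncomputable.
Finally, we show that the gap can be almost as large as the tape permits. For every $\delta>0$ there is a task on a binary tape that a unitary machine performs with no work, while every classical machine performing it cell by cell dissipates at least $(1-\delta)\kB T\ln2$ per cell, however large its memory.
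\end{abstract}
\maketitle

Sensors, controllers and organisms turn one stream of symbols into another. Some of the heat they release reflects how they happen to be built. If any of it is forced by the task alone, then it is a property of the task, and it may depend on which physical theory the machine obeys.

Garner, Thompson, Vedral and Gu~\cite{GTVG} showed that a pattern generator with predictive memory must dissipate heat whenever the pattern has non-zero crypticity. They closed by asking whether this heat is fundamental, and whether quantum processing could leave a thermodynamic signature.
For generators the heat turned out to depend on the restriction to predictive memory. A classical generator that draws its outputs ahead of time can make its dissipation arbitrarily small~\cite{BMC,Garner}. Quantum compression lowers the dissipation of a predictive generator~\cite{LC1}, but in the standard constructions it also prevents that dissipation from reaching zero~\cite{LC2}.

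Machines with inputs are more promising, since they cannot know in advance which outputs will be needed. Thompson et al.~\cite{Thompson} found a quantum energetic advantage for such agents. Their classical competitors, however, have memory determined by the past record, which is the restriction that generators were able to evade. Their quantum agents also remain dissipative.

Here, we allow every finite memory. We first determine the classical Landauer limit of a manipulation with independent inputs. We next show that, for a family of tasks built from Bell correlations, the classical and quantum limits vanish precisely on the local and quantum sets. Our main result is a task that costs a quantum machine nothing, and costs every classical machine almost the full erasure energy of each bit it reads. All inputs and outputs are classical, and the classical machine may have unlimited computing power.

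The link with nonlocality has precedents. Cabello et al.~\cite{Cabello} bounded the heat released by predictive classical models of sequential measurements. Prunkl and Timpson~\cite{PT} replied that this cost belongs to the agent making the measurements. Leifer and Pusey~\cite{LP} gave a timelike form of Bell's argument, and Montina and Wolf~\cite{MW} showed that a causal classical simulation of measurements must erase information. Our Bell tasks build on these ideas. They place every setting and outcome on the tape, so that one account of work covers both kinds of machine and can be evaluated exactly.

\inlineheading{The framework of manipulations.}
A tape of cells passes once through a machine. Cell $t$ arrives holding $X_t$ and leaves holding $Y_t$. The alphabets are finite, and all configurations have equal energy. As in~\cite{GTVG}, the incoming symbols are independent, with a common distribution that we take to have full support.

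A \emph{manipulation} $\Pi$ is a stationary joint distribution of the pairs $(X_t,Y_t)$ in which $X_{t+1}$ is independent of all pairs up to time $t$. We write $h$ for the entropy rate of its output. Entropies are measured in nats, and $h_2$ is the binary entropy.

A \emph{quantum machine} has a finite-dimensional memory and completely positive maps $\mathcal{E}_{y|x}$, with $\sum_y\mathcal{E}_{y|x}$ trace preserving for each $x$. On reading $x$ it applies this instrument and writes the outcome $y$. A \emph{classical machine} has finitely many memory states and arbitrary transition probabilities. We write $M_t$ for the memory after cell $t$. It is in a stationary state and is independent of the cells still to come. It need not be a function of the past tape, and it may include a clock.

\inlineheading{The work cost of a manipulation.}
Each step acts only on the memory and one cell. At inverse temperature $\beta=1/\kB T$, Landauer's principle assigns it the work
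\begin{equation}
\beta W=H(M_0X_1)-H(M_1Y_1)=H(X_1)-H(Y_1|M_1).
\label{eq:work}
\end{equation}
No implementation uses less on average. Classical machines attain this value quasistatically~\cite{BMC}, and quantum machines approach it when many run in parallel~\cite{LC1}.

We say that a machine has \emph{accuracy} $(n,\varepsilon)$ if its distribution of $n$ consecutive pairs is within total variation $\varepsilon$ of that of $\Pi$. The classical Landauer limit of $\Pi$ is
\begin{equation}
W_{\rm c}=\sup_{n,\,\varepsilon>0}\ \inf W,
\end{equation}
where the infimum is over classical machines of accuracy $(n,\varepsilon)$. The quantum limit $W_{\rm q}$ is defined likewise. Lower bounds on these limits apply to exact machines, and also survive sufficiently small errors.

Part of the work is stored as free energy of the tape, which a later extractor can recover. The remainder is dissipated:
\begin{equation}
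\beta\mathcal{D}_{\rm c,q}=\beta W_{\rm c,q}-[H(X_1)-h].
\end{equation}
Data processing gives $H(Y_1|M_1)\le H(Y_1|Y_2\ldots Y_n)$, so $0\le\Dq\le\Dc$.

\inlineheading{The best classical memory.}
A generator avoids dissipation by holding its future outputs. A machine with inputs can imitate this only by holding an answer for every input that might arrive.

An \emph{$n$-table} $\T$ assigns an output symbol to each input word of length $1,\ldots,n$. Let $\T$ be random and independent of the inputs, and set $Y_j=\T(X_1\ldots X_j)$. Two $(n-1)$-tables derive from it. One is the part $\T'$ that remains after the first step, given by $\T'(w)=\T(X_1w)$. The other is the restriction $\T^-$ to words of length less than $n$. We call $\T$ \emph{admissible} if the pairs $(X_j,Y_j)_{j\le n}$ are distributed as in $\Pi$, and $\T'$ is distributed as $\T^-$.

\mainresult{1}{For every manipulation,
\begin{equation}
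\beta\Dc=\lim_{n\to\infty}\min_{\T}I(Y_1;\T'\,|\,Y_2\ldots Y_n),
\label{eq:classical}
\end{equation}
where $\T$ ranges over admissible $n$-tables. Each minimization is a finite convex program.}

The unavoidable heat is thus the information about the last output that is held in answers which are never used. If the output is independent of the input, all branches of the table can agree and eq.~\eqref{eq:classical} vanishes, in line with~\cite{BMC,Garner}. Garner~\cite{Garner} left open whether the entropy-rate bound is attainable for general transductions. For independent inputs and prescribed joint statistics, Result~1 gives the exact shortfall. The proofs of this and the following results are in the \emph{Technical Appendix}.

\inlineheading{Heat and nonlocality.}
A table of answers to unasked questions is a hidden variable, so Bell's theorem bears on its cost.

Consider a \emph{box} $p(b,c|a,a')$: a no-signalling distribution of outcomes $b,c$ for two parties with settings $a,a'\in\{1,\ldots,d\}$. Assume that $p(b|a)>0$ for all $a,b$. The box is \emph{local} if it is a mixture of deterministic local strategies. We write $\mathcal{Q}$ for the closure of the set of boxes obtained by measuring finite-dimensional bipartite quantum states. The distance between two boxes is their largest total variation distance over pairs of settings.

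The box defines a manipulation $\Pi_p$. Each cell arrives holding $X_t=(A_t,B_t)$, with distribution $p(b|a)/d$. It leaves holding $Y_t=(A_t,C_t)$. Given the inputs, the $C_t$ are independent, and
\begin{equation}
\Prob(C_t=c)=\frac{p(B_{t-1},c\,|\,A_{t-1},A_t)}{p(B_{t-1}|A_{t-1})}.
\end{equation}
Consecutive cells therefore play the two parties of a Bell test.

\mainresult{2}{For $\Pi_p$, the classical limit $\Dc$ is zero if and only if $p$ is local. The quantum limit $\Dq$ is zero if and only if $p\in\mathcal{Q}$, and in general $\beta\Dq\ge\mathrm{dist}(p,\mathcal{Q})^2/d$.}

The reason is that the setting $A_t$ stays on the tape. Whatever the memory knows about it is a copy, which must later be erased without access to the original. In contrast, $B_t$ can be moved into the memory. A quantum machine can move it in a basis that depends on $A_t$, while leaving the average memory state independent of $A_t$. A classical machine has no such option unless the box is local.

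More precisely, $\beta\Dc$ is the least mutual information between one party's setting and a hidden variable that reproduces $p$. This is the one-sided measurement dependence studied in Bell theory~\cite{HB}, which here acquires a value in heat. It is given by a single finite convex program. Combining Result~2 with $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} shows that the quantum limit has no such description.

\mainresult{3}{No algorithm, given a rational box $p$ and a precision, computes $\beta\Dq$ for $\Pi_p$ to that precision.}

\inlineheading{The largest possible gap.}
On a uniformly random binary tape, eq.~\eqref{eq:work} never exceeds $\ln2$. We now construct a task that takes classical machines almost to this ceiling.

Fix an integer $r$ and a large $N=2^q$. Divide the tape into rounds. Each round consists of a \emph{port} of $L=\lfloor N/q\rfloor\ge rq$ cells, followed by a \emph{block} of $N$ cells labelled by $j\in\{0,1\}^q$. The quantum machine has a clock and two banks of memory. Each bank holds $r$ registers of $q$ qubits, initially maximally mixed. The machine acts as follows.
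\begin{enumerate}
\item If cell $j$ of a block holds $1$, it multiplies the basis state $\ket{j}$ of every register by $-1$. The cell is unchanged.
\item It swaps the first $rq$ cells of each port, one by one, with the qubits of one bank. Each swap is preceded and followed by a Hadamard gate on the memory qubit. The two banks are used in alternate rounds.
\end{enumerate}
Every step is unitary, so the machine needs neither a battery nor a heat bath. The memory and tape remain maximally mixed, and hence the outgoing tape is again uniformly random.

A bank is loaded with strings $b_1,\ldots,b_r\in\{0,1\}^q$. It sees two blocks, and is then unloaded as strings $s_1,\ldots,s_r$. Write the two blocks as sign vectors $f,g\in\{\pm1\}^N$, and define
\begin{equation}
Z(w)=\frac{1}{\sqrt N}\sum_j f_jg_j\chi_w(j),\qquad \chi_w(j)=(-1)^{w\cdot j}.
\end{equation}
We apply one \emph{test} per round, with a parameter $K$. Put $w_m=b_m\oplus s_m$. The test is passed if $w_1,\ldots,w_r$ are distinct and
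\begin{equation}
\min_m|Z(w_m)|\ge r^{-1/2},\qquad \sum_mZ(w_m)^2\le Kr.
\label{eq:test}
\end{equation}
To apply the test to an arbitrary machine, we read $b$ and $g$ from the incoming tape, and $f$ and $s$ from the outgoing tape. We also let the classical competitor act on $k$ cells at once, where $k$ is its \emph{stride}~\cite{GTVG}.

\mainresult{4}{For every $\delta>0$ there are $r$ and $K$ such that, for all sufficiently large $N$, the unitary machine passes each test with probability at least $1-\delta$ and uses no work. Any classical machine with finite memory, a periodic clock and stride at most $N/\log_2N$ that passes with average probability $P$ requires
\begin{equation}
W\ge(P-\delta)\,\kB T\ln2
\end{equation}
per cell.}

In particular, a classical machine with the same statistics as the quantum one spends at least $(1-2\delta)\kB T\ln2$ per cell. The tape gains no free energy, so all of this is dissipated. The linear dependence on $P$ cannot be improved beyond terms of order $\delta$. Indeed, a classical machine can store the relevant cells and simulate the quantum one during a chosen fraction of long stretches, and idle at no cost during the rest.

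The proof rests on a difference of shape. For the quantum machine, $Z(w_m)$ has limiting density proportional to $z^2e^{-z^2/2}$, which vanishes at the origin. For a classical machine, any extensive uncertainty about $f$ adds Gaussian noise to $Z(w_m)$, however $w_m$ is chosen. This noise fills in the hole at the origin. To pass the test, the machine must therefore copy nearly all of $f$, and it cannot undo the copy once the block has left.

The quantum subroutine is distributed Fourier sampling. Montanaro~\cite{Montanaro} proved that simulating it to small constant error takes $\Omega(N)$ bits of communication. Anselm et al.~\cite{Anselm} recently proved an $\Omega(N)$ bound for a related search problem. Both bounds allow two-way communication, but they do not give the sharp constant. Our Theorem~\ref{thm:entropy} treats one-way communication and gives the constant one, at every success probability. Classical costs of $N-o(N)$ were previously known for exclusion games at zero error~\cite{PJO}.

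\inlineheading{Simple example.}
A single qubit already shows the effect. Let each cell hold two uniform bits $(A_t,B_t)$, and require that
\begin{equation}
C_t=B_{t-1}\oplus A_{t-1}A_t
\end{equation}
hold with probability $\omega$, independently at each step. This is $\Pi_p$ for the Clauser--Horne--Shimony--Holt (CHSH) box. Table~\ref{tab} lists its costs.

\begin{table}[tb]
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Range & Predictive & $\beta\Dc$ & $\beta\Dq$\\
\hline
$\frac12<\omega\le\frac34$ & $\ln2$ & $0$ & $0$\\
$\frac34<\omega\le\omega_*$ & $\ln2$ & $\ln2-h_2(2\omega-1)$ & $0$\\
$\omega_*<\omega\le1$ & $\ln2$ & $\ln2-h_2(2\omega-1)$ & $>0$\\
\hline
\end{tabular}
\caption{\label{tab}\textbf{Dissipation per cell for the CHSH manipulation}, in units of $\kB T$. The predictive machine stores $(A_t,B_t)$. The value $\omega_*=\cos^2(\pi/8)$ is Tsirelson's bound~\cite{Tsirelson}.}
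\end{table}

At $\omega=\omega_*$, a controlled swap with one memory qubit performs the task exactly and without work. The best classical machine dissipates about $0.128\,\kB T\ln2$ per cell. Above $\omega_*$, quantum machines must dissipate too.

\inlineheading{Discussion and outlook.}
For pattern generation, a suitable choice of classical memory removes the dissipation. For manipulations that respond to an input, we have found heat that no classical memory removes, and tasks where a quantum memory removes all of it. The difference can approach the largest cost that Landauer's principle assigns to a binary cell. This provides a thermodynamic signature of the kind sought in~\cite{GTVG}, without the assumption of predictive memory.

Our bounds concern machines that see each cell once and have no access to any other record of it. The quantum machines are ideal, and we have not optimized $r$ or $N$. Result~1 assumes independent inputs. Its machines are exact on windows of any chosen length, but we do not claim that they are exact on all windows at once. It would be interesting to extend the formula to correlated inputs, where remembering the past also helps to extract work.

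\appendix
\section*{TECHNICAL APPENDIX}

\begin{theorem}[Classical Landauer limit]
\label{thm:table}
Let $\eta_n$ be the maximum of $H(Y_1|\T')$ over admissible $n$-tables. Then $\eta_n$ is non-increasing, and
\begin{equation}
\beta W_{\rm c}=H(X_1)-\lim_{n\to\infty}\eta_n .
\end{equation}
\end{theorem}
\begin{proof}
\emph{From machines to tables.} Take a stationary classical machine and draw $M_0$. Run it down every branch of the tree of input words, using fresh randomness on each edge, and record the outputs in $\T$. Along the branch $X_1\ldots X_n$ this is an ordinary run. The table $\T'$ is obtained from $M_1$, using fresh randomness, exactly as $\T^-$ is obtained from $M_0$. Hence $\T'$ and $\T^-$ have the same distribution, and
\begin{equation}
H(Y_1|M_1)\le H(Y_1|\T').
\label{eq:dp}
\end{equation}
The same construction, with the infinite past of $\Pi$ as the memory, shows that admissible tables exist.

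Admissibility imposes linear constraints on the distribution of $\T$, and $H(Y_1|\T')$ is a continuous concave function of that distribution. So $\eta_n$ is attained. If $\T$ is admissible then so is $\T^-$, and conditioning on less cannot reduce entropy. Thus $\eta_{n-1}\ge\eta_n$.

\emph{Lower bound.} Fix $n$. Choose machines of accuracy $(n,\varepsilon)$ with work at most $W_{\rm c}+\varepsilon$, and let $\varepsilon\to0$. The distributions of their tables lie in a fixed finite-dimensional simplex, and every limit point is admissible. Equations~\eqref{eq:work} and~\eqref{eq:dp} give $\beta W_{\rm c}\ge H(X_1)-\eta_n$.

\emph{Upper bound.} Let $\T$ attain $\eta_n$. Build a machine whose memory is an $(n-1)$-table distributed as $\T^-$. In each step it extends this to an $n$-table, using the conditional distribution of $\T$ given $\T^-$. On input $x$ it writes the entry at $x$ and keeps the subtable below $x$. Admissibility makes the memory stationary. An extension never changes an existing entry, so $n$ consecutive outputs are all read from the first extended table. The machine therefore has accuracy $(n,0)$, and its work is $\beta W=H(X_1)-\eta_n$.
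\end{proof}

\begin{proof}[Proof of Result 1]
The outputs $Y_2\ldots Y_n$ are a function of $\T'$ and $X_2\ldots X_n$, and these inputs are independent of $(Y_1,\T')$. Therefore
\begin{equation}
I(Y_1;\T'|Y_2\ldots Y_n)=H(Y_1|Y_2\ldots Y_n)-H(Y_1|\T').
\end{equation}
The first term is fixed by $\Pi$, and tends to $h$ by stationarity. Now apply Theorem~\ref{thm:table}.
\end{proof}

\inlineheading{Bell manipulations.}
A \emph{one-way model} consists of finite-dimensional states $\rho_{ab}$ of a system $M$, and measurements $\{F_{c|a'}\}_c$. It produces the distribution
\begin{equation}
\tilde p(b,c|a,a')=p(b|a)\,\mathrm{tr}[\rho_{ab}F_{c|a'}].
\end{equation}
Its \emph{error} is the distance between $\tilde p$ and $p$. Its \emph{leak} is $I(A;M)$, where $A$ is uniform and $M$ is in the state $\rho_a=\sum_bp(b|a)\rho_{ab}$ when $A=a$. The model is classical if all these operators are diagonal.

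\begin{lemma}[Dissipation equals leak]
\label{lem:leak}
For $\Pi_p$, the quantity $\beta\Dq$ is the limit as $\varepsilon\to0$ of the infimum leak of one-way models with error at most $\varepsilon$. The same holds for $\beta\Dc$ and classical models.
\end{lemma}
\begin{proof}
Given all the settings, the pairs $(B_{t-1},C_t)$ of $\Pi_p$ are independent, with distributions $p(b,c|A_{t-1},A_t)$. By no-signalling, the distribution of $C_t$ depends only on $A_t$. The outputs are therefore independent, and $h$ is the entropy of a single output. For a machine of accuracy $(2,\varepsilon)$, it follows that
\begin{equation}
\beta W-[H(X_1)-h]=I(Y_1;M_1)+o(1).
\label{eq:leak}
\end{equation}
Here and below, $o(1)$ vanishes with $\varepsilon$ uniformly in the size of the memory.

Given such a machine, let $\rho_{ab}$ be its memory state after input $(a,b)$. Let $F_{c|a'}$ be the measurement that produces $C_2$ when $A_2=a'$, averaged over $B_2$. This model has error at most $d^2\varepsilon$. The first component of $Y_1$ equals $A_1$ with probability at least $1-\varepsilon$. By the chain rule and Fano's inequality, the leak satisfies
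\begin{align}
I(A_1;M_1)&\le I(Y_1;M_1)+H(A_1|Y_1)\nonumber\\
&=I(Y_1;M_1)+o(1).
\end{align}

Conversely, take a model with error $\varepsilon$. On input $(a,b)$, let the machine measure $\{F_{c|a}\}_c$, write $(a,c)$, and prepare $\rho_{ab}$. It has accuracy $(n,n\varepsilon)$ for every $n$. Given $A_1$, the outcome $C_1$ is independent of $B_1$, so $I(Y_1;M_1)$ equals the leak. Equation~\eqref{eq:leak} completes the proof. Both constructions preserve classicality.
\end{proof}

\begin{proof}[Proof of Result 2]
In a classical model, use $M$ to draw an outcome for each setting $a'$, and let $\Lambda$ be the resulting function from settings to outcomes. Replacing $M$ by $\Lambda$ preserves $\tilde p$ and cannot increase the leak. Since $\Lambda$ ranges over a fixed finite set, compactness gives
\begin{equation}
\beta\Dc=\min I(A;\Lambda).
\label{eq:onesided}
\end{equation}
The minimum is over distributions $\Prob(\lambda|a,b)$ that reproduce $p$ exactly, and it is attained by an exact machine. It vanishes precisely when $\Lambda$ can be chosen independent of $A$, that is, when
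\begin{equation}
p(b,c|a,a')=\sum_\lambda\Prob(\lambda)\,\Prob(b|a,\lambda)\,[\lambda(a')=c].
\end{equation}
This is the condition that $p$ be local.

Next take a quantum model with leak $I$, and let $\bar\rho$ be the average of the $\rho_a$. The leak is the average of the relative entropies $S(\rho_a\|\bar\rho)$, so each is at most $dI$. The squared fidelity of $\rho_a$ and $\bar\rho$ is at least $e^{-S(\rho_a\|\bar\rho)}\ge1-dI$. Fix a purification $\psi$ of $\bar\rho$. By Uhlmann's theorem, $\rho_a$ has a purification $\psi_a$ within trace distance $\sqrt{dI}$ of $\psi$.

Any ensemble with average $\rho_a$ can be prepared by measuring the purifying system of $\psi_a$~\cite{HJW}. Choose such a measurement for the ensemble $\{p(b|a),\rho_{ab}\}_b$. Applying these measurements and the $F_{c|a'}$ to the single state $\psi$ gives a box in $\mathcal{Q}$ within distance $\sqrt{dI}$ of $\tilde p$. Lemma~\ref{lem:leak} now gives $\beta\Dq\ge\mathrm{dist}(p,\mathcal{Q})^2/d$, which is positive outside the closed set $\mathcal{Q}$.

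Finally, let $p\in\mathcal{Q}$, and take a finite-dimensional quantum box $p'$ close to it. Let $\rho$ be the second party's state, and $\rho_{ab}$ that state conditioned on the first party's setting and outcome. Use the second party's measurements as the $F_{c|a'}$. Put $\gamma=\max_{a,b}p(b|a)/p'(b|a)$. Then $\rho_a\le\gamma\rho$, so the leak is at most $\max_aS(\rho_a\|\rho)\le\ln\gamma$. As $p'\to p$, both the leak and the error tend to zero.
\end{proof}

\begin{proof}[Proof of Result 3]
By~\cite{MIP}, there is a computable map from Turing machines to two-player games whose maximal winning probability over $\mathcal{Q}$ is $1$ if the machine halts, and at most $1/2$ otherwise. By padding, we may give both players $d$ questions and the same set of answers.

The local polytope has full dimension in the affine space of no-signalling boxes~\cite{Pironio}. The uniform box $p_0$ is the average of all deterministic local strategies, so it is an interior point. We can thus compute $\kappa>0$ such that the ball of radius $\kappa$ about $p_0$ in this space consists of strictly positive local boxes. We can also compute a finite rational grid that meets every ball of radius $\kappa/8$ centred on a box. Retain the grid points that are strictly positive boxes and win with probability at least $7/8$.

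If the machine halts, some $p_*\in\mathcal{Q}$ wins with certainty. By convexity, the ball of radius $\kappa/8$ about $(7p_*+p_0)/8$ lies in $\mathcal{Q}$. Its points are strictly positive and win with probability at least $7/8$. Some retained point therefore has $\Dq=0$.

If the machine does not halt, every retained point is at distance at least $3/8$ from $\mathcal{Q}$, and so has $\beta\Dq\ge9/(64d)$. Approximating $\beta\Dq$ on this finite set would decide halting.
\end{proof}

\inlineheading{Classical uncertainty is Gaussian noise.}
We now prepare the proof of Result~4. Let $\mathcal{A}\subset\mathbb{R}^r$ be the compact set of vectors $z_m=Z(w_m)$ allowed by the inequalities~\eqref{eq:test}. It lies inside the open set
\begin{equation}
\mathcal{A}'=\Big\{z:\ |z|<(\sqrt K+1)\sqrt r,\ \min_m|z_m|>\tfrac{1}{2\sqrt r}\Big\}.
\end{equation}

\begin{lemma}[Gaussian vectors fail the test]
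\label{lem:fail}
Given $K>0$ and $\sigma_0\in(0,1]$, there is $c_0$ such that the following holds for every $r$. Let $G$ be a Gaussian vector in $\mathbb{R}^r$ with any mean, and with covariance $\Gamma\le\Id$ whose diagonal entries all equal some $\sigma^2\ge\sigma_0^2$. Then $\Prob(G\in\mathcal{A}')\le c_0/\sqrt r$.
\end{lemma}
\begin{proof}
Let $\mu$ be the mean. If $|\mu|\ge(\sqrt K+3)\sqrt r$, then $G\in\mathcal{A}'$ requires $|G-\mu|^2>4r$. Since $\Gamma\le\Id$, this squared length is dominated by a chi-squared variable with $r$ degrees of freedom. Chebyshev's inequality bounds the probability by $2/(9r)$.

Otherwise, at least $r/2$ coordinates have $|\mu_m|\le R:=\sqrt2(\sqrt K+3)$. For each of these, the density of $G_m$ on $[-1,1]$ is at least
\begin{equation}
c_1=(2\pi)^{-1/2}\exp[-(R+1)^2/(2\sigma_0^2)].
\end{equation}
Let $U$ count the coordinates with $|G_m|\le1/(2\sqrt r)$. Then $\E U\ge c_1\sqrt r/2$.

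To bound the variance, let $\Theta=\Gamma/\sigma^2\le\sigma_0^{-2}\Id$ be the correlation matrix. Expand the $m$th indicator in orthonormal Hermite polynomials of $(G_m-\mu_m)/\sigma$, with coefficients $a_{mn}$. Then
\begin{equation}
\mathrm{Var}\,U=\sum_{n\ge1}\sum_{m,m'}a_{mn}a_{m'n}(\Theta_{mm'})^n .
\end{equation}
Write $\circ$ for the entrywise product. By the Schur product theorem,
\begin{equation}
\sigma_0^{-2}\Id-\Theta^{\circ n}=(\sigma_0^{-2}\Id-\Theta)\circ\Theta^{\circ(n-1)}\ge0 .
\end{equation}
Hence $\mathrm{Var}\,U\le\sigma_0^{-2}\sum_{m}\sum_{n\ge1}a_{mn}^2\le\sigma_0^{-2}\,\E U$. Since $G\in\mathcal{A}'$ forces $U=0$, Chebyshev's inequality bounds its probability by $2/(\sigma_0^2c_1\sqrt r)$.
\end{proof}

The next lemma is a version of the principle that random projections look Gaussian~\cite{DF}. We need it to hold for all choices of frequencies at once, because the machine chooses them after seeing $g$.

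Let $f\in\{\pm1\}^N$ be random, with mean $\alpha$ and covariance matrix $\Cov$. Let $g$ be uniform and independent of $f$. For a tuple $\mathbf{w}=(w_1,\ldots,w_r)$ of distinct frequencies, put $Z(\mathbf{w})=(Z(w_m))_{m\le r}$. For fixed $g$, let $G_{g,\mathbf{w}}$ be the Gaussian vector with mean $\E_fZ(\mathbf{w})$ and covariance
\begin{equation}
\Gamma_{mm'}=\frac1N\sum_j(1-\alpha_j^2)\,\chi_{w_m}(j)\chi_{w_{m'}}(j).
\end{equation}
Orthogonality of distinct characters gives $\Gamma\le\Id$. Every diagonal entry equals $\sigma^2:=N^{-1}\sum_j(1-\alpha_j^2)$.

\begin{lemma}[Uniform Gaussian approximation]
\label{lem:clt}
Fix $r$ and a smooth compactly supported function $\varphi$ on $\mathbb{R}^r$. There is a sequence $\varepsilon_N\to0$ such that, whenever $\|\Cov\|\le N^{7/8}$ in operator norm,
\begin{equation}
\E_g\max_{\mathbf{w}}\big|\E_f\varphi(Z(\mathbf{w}))-\E\varphi(G_{g,\mathbf{w}})\big|\le\varepsilon_N .
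\label{eq:clt}
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta\in\mathbb{R}^r$ and $\mathbf{w}$. Put $\xi=f-\alpha$, $\tau=\sum_m|\theta_m|$, and $t_j=N^{-1/2}\sum_m\theta_m\chi_{w_m}(j)$, so that $|t_j|\le\tau/\sqrt N$. The characteristic function of $Z(\mathbf{w})-\E_fZ(\mathbf{w})$ at $\theta$ is
\begin{equation}
\Psi(g)=\E_f\,\Phi,\qquad \Phi=\exp\Big(i\sum_j\xi_jg_jt_j\Big).
\end{equation}

\emph{The mean of $\Psi$.} We have $\E_g\Psi=\E_f\prod_j\cos(\xi_jt_j)$. Since $|\cos x-e^{-x^2/2}|\le x^4/8$ and $|\xi_j|\le2$, the product is within $2\tau^4/N$ of $\exp(-\frac12\sum_j\xi_j^2t_j^2)$. The identity $\xi_j^2=1-\alpha_j^2-2\alpha_j\xi_j$ gives
\begin{equation}
\sum_j\xi_j^2t_j^2=\theta^{\top}\Gamma\theta-2\sum_j\alpha_jt_j^2\xi_j .
\end{equation}
The last term has mean zero and variance at most $4\tau^4\|\Cov\|/N$. As $e^{-x/2}$ is $\frac12$-Lipschitz for $x\ge0$,
\begin{equation}
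\big|\E_g\Psi-e^{-\theta^{\top}\Gamma\theta/2}\big|\le2\tau^4/N+\tau^2N^{-1/16}.
\label{eq:mean}
\end{equation}

\emph{Concentration of $\Psi$.} Flipping $g_j$ multiplies $\Phi$ by $e^{-2i\xi_jg_jt_j}$. Expanding to first order and using $\E\xi_j^2\le1$, we find that this changes $\Psi$ by at most
\begin{equation}
2|t_j|\,|\E_f(\xi_j\Phi)|+2t_j^2 .
\end{equation}
For any complex unit vector $u$, the Cauchy--Schwarz inequality gives $|\E_f(\sum_ju_j\xi_j\Phi)|^2\le\|\Cov\|$. Hence $\sum_j|\E_f(\xi_j\Phi)|^2\le\|\Cov\|$. The sum of the squared changes over $j$ is therefore at most
\begin{equation}
v=8\tau^2N^{-1/8}+8\tau^4/N
\end{equation}
at every $g$.

We now use the standard concentration inequality on the cube~\cite[Theorem 5.3]{BLM}. If the squared changes of a real function under single flips sum to at most $v$ at every point, then it deviates from its mean by more than $x$ with probability at most $2e^{-x^2/v}$. Apply this to the real and imaginary parts of $\Psi$, with $x=N^{-1/32}$, and sum over the at most $N^r$ tuples. Since $|\Psi|\le1$,
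\begin{equation}
\E_g\max_{\mathbf{w}}|\Psi-\E_g\Psi|\le2N^{-1/32}+8N^re^{-N^{-1/16}/v}.
\label{eq:conc}
\end{equation}

For each $\theta\neq0$, the right sides of~\eqref{eq:mean} and~\eqref{eq:conc} tend to zero, and they do not depend on the distribution of $f$. Let $\Delta_N(\theta)$ be the smaller of their sum and $2$. By Fourier inversion, the left side of~\eqref{eq:clt} is at most $(2\pi)^{-r}\int|\hat\varphi(\theta)|\Delta_N(\theta)\,d\theta$. This tends to zero by dominated convergence.
\end{proof}

\begin{theorem}[Passing requires nearly complete knowledge]
\label{thm:entropy}
Given $K,\delta>0$, the following holds for all sufficiently large $r$, and all $N$ sufficiently large depending on $r$. Let $f\in\{\pm1\}^N$ and a finite-valued variable $V$ have any joint distribution. Let $g$ be uniform and independent of $(f,V)$. Let $w_1,\ldots,w_r$ be chosen using only $V$, $g$ and independent randomness. If the test is passed with probability $P$, then
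\begin{equation}
H(f|V)\le(1-P+\delta)\,N\ln2 .
\end{equation}
\end{theorem}
\begin{proof}
We first reduce the correlations within $f$ by revealing a few coordinates, following the pinning method of~\cite{Montanari,RT}. Let $J,J_1,J_2,\ldots$ be independent uniform indices, and put
\begin{equation}
V_n=(V,J_1,\ldots,J_n,f_{J_1},\ldots,f_{J_n}).
\end{equation}
The numbers $H(f_J|J,V_n)$ lie in $[0,\ln2]$. Their successive decrements are $N^{-2}\sum_{j,j'}I(f_j;f_{j'}|V_n)$. Thus some $n<\sqrt N$ has decrement at most $(\ln2)/\sqrt N$. Fix this $n$, and let $\alpha$, $\Cov$ and $\sigma$ refer to the conditional distribution of $f$ given $V_n$.

By Pinsker's inequality, $\Cov_{jj'}^2$ is at most twice the mutual information of $f_j$ and $f_{j'}$ in that distribution. So $\E\sum_{j,j'}\Cov_{jj'}^2\le2N^{3/2}$, and Markov's inequality gives
\begin{equation}
\Prob(\|\Cov\|>N^{7/8})\le2N^{-1/4}.
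\end{equation}

Choose $\sigma_0\in(0,1]$ with $h_2(\sigma_0^2/2)\le(\delta\ln2)/3$. Take $r$ large enough that $c_0/\sqrt r\le\delta/3$ in Lemma~\ref{lem:fail}. Choose a smooth $\varphi:\mathbb{R}^r\to[0,1]$ that equals $1$ on $\mathcal{A}$ and is supported in $\mathcal{A}'$.

Given $V_n$, the vector $g$ is still uniform, and $f$ is independent of $(g,\mathbf{w})$. Consider a value of $V_n$ with $\sigma\ge\sigma_0$ and $\|\Cov\|\le N^{7/8}$. By Lemmas~\ref{lem:fail} and~\ref{lem:clt}, the conditional probability of passing is at most
\begin{equation}
\E_g\max_{\mathbf{w}}\E_f\varphi(Z(\mathbf{w}))\le\delta/3+\varepsilon_N .
\end{equation}
It follows that
\begin{equation}
\Prob(\sigma<\sigma_0)\ge P-\delta/3-\varepsilon_N-2N^{-1/4}.
\end{equation}

When $\sigma<\sigma_0$, the conditional entropy of $f$ is at most
\begin{equation}
\sum_jh_2\Big(\frac{1-|\alpha_j|}{2}\Big)\le Nh_2(\sigma_0^2/2).
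\end{equation}
Here we used $1-|\alpha_j|\le1-\alpha_j^2$, together with the concavity and monotonicity of $h_2$ on $[0,\frac12]$. In every other case the entropy is at most $N\ln2$. Finally, $H(f|V)\le H(f|V_n)+\sqrt N\ln2$. Altogether,
\begin{equation}
\frac{H(f|V)}{N\ln2}\le1-P+\frac{2\delta}{3}+\varepsilon_N+2N^{-1/4}+N^{-1/2},
\end{equation}
which proves the claim for large $N$.
\end{proof}

\begin{proof}[Proof of Result 4]
Set $K=6/\delta$. Choose $r\ge16/\delta^2$ large enough for Theorem~\ref{thm:entropy} to hold with $\delta/2$ in place of $\delta$.

\emph{The quantum machine.} A register loaded with $b_m$ is in the state $N^{-1/2}\sum_j\chi_{b_m}(j)\ket{j}$. The two blocks multiply its $j$th amplitude by $f_jg_j$. On unloading, the string $s_m$ has amplitude $Z(b_m\oplus s_m)/\sqrt N$. Given $f$ and $g$, the $w_m$ are therefore independent, with probabilities $Z(w)^2/N$.

For each fixed $w$, the variable $Z(w)$ is distributed as $\zeta$, the sum of $N$ independent uniform signs divided by $\sqrt N$. Hence $\E Z(w_m)^2=\E\zeta^4\le3$, and two given frequencies coincide with probability $\E\zeta^4/N\le3/N$. Also, for large $N$,
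\begin{align}
\Prob\big(|Z(w_m)|<r^{-1/2}\big)&=\E\big[\zeta^2;\,|\zeta|<r^{-1/2}\big]\nonumber\\
&\le r^{-1}\Prob\big(|\zeta|<r^{-1/2}\big)\le r^{-3/2},
\end{align}
where the last step is the central limit theorem. By Markov's inequality and a union bound, the test fails with probability at most $3/K+r^{-1/2}+3r^2/N$. This is at most $\delta$ for large $N$.

\emph{Classical machines.} Consider a machine of stride $k\le L$ in a periodic steady state, and a period containing whole numbers of strides and rounds. Changes in the entropy of the memory cancel over this period. We may therefore charge each stride the work $k\ln2-H(Y|M)$, in units of $\kB T$. Here $Y$ is its output and $M$ is the memory just after it. Each charge is non-negative.

Fix a block, whose outgoing contents are $f$. Let $Y^{(1)},\ldots,Y^{(n)}$ be the outputs of the strides that meet it, and let $M^{(1)},\ldots,M^{(n)}$ be the corresponding memories. Everything after stride $l$ is produced from $M^{(l)}$, fresh inputs and fresh randomness. Data processing and the chain rule give
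\begin{align}
\sum_lH(Y^{(l)}|M^{(l)})&\le\sum_lH(Y^{(l)}|Y^{(l+1)}\ldots Y^{(n)}M^{(n)})\nonumber\\
&=H(Y^{(1)}\ldots Y^{(n)}|M^{(n)})\nonumber\\
&\le H(f|M^{(n)})+(nk-N)\ln2 .
\end{align}
These strides are thus charged at least $N\ln2-H(f|M^{(n)})$.

Let $b$ be the first $rq$ input bits of the preceding port, and put $V=(M^{(n)},b)$. Since $k\le L$, stride $n$ ends before the next block begins. The input $g$ of that block is therefore uniform and independent of $(f,V)$. The frequencies $w_m=b_m\oplus s_m$ are produced from $V$, $g$ and independent randomness. If this round's test is passed with probability $P'$, Theorem~\ref{thm:entropy} gives
\begin{align}
H(f|M^{(n)})&\le H(f|V)+rq\ln2\nonumber\\
&\le(1-P'+\delta/2)N\ln2+rq\ln2 .
\end{align}

No stride meets two blocks, so we can add the charges of different rounds. Averaging over a period, the work per cell satisfies
\begin{equation}
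\beta W\ge\frac{(P-\delta/2)N-rq}{N+L}\,\ln2\ \ge\ (P-\delta)\ln2
\end{equation}
for all sufficiently large $N$. The threshold on $N$ does not depend on the machine.
\end{proof}

\begin{example}[Details of the CHSH manipulation]
For $\frac34\le\omega\le1$, we have $\beta\Dc=\ln2-h_2(2\omega-1)$. At $\omega=\omega_*$, a unitary machine with one memory qubit performs the manipulation exactly.
\end{example}
\begin{proof}
The minimum in eq.~\eqref{eq:onesided} is the one-sided CHSH value treated in~\cite{HB}; we include a short derivation. Given $(a,b)$, the table that wins for both values of $a'$ is $(\lambda(0),\lambda(1))=(b,b\oplus a)$. If $\lambda(0)\oplus\lambda(1)\ne a$, exactly one entry wins. Hence $\Lambda(0)\oplus\Lambda(1)$ equals $A$ with probability at least $2\omega-1\ge\frac12$. Fano's inequality gives the lower bound.

To attain it, store the winning table with probability $2\omega-1$, and otherwise flip one of its two entries at random. Each entry then wins with probability $\omega$. Since $B$ is uniform, $\Lambda$ carries no information about $A$ beyond the parity of its entries, so the bound is saturated.

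For the quantum machine, let $R(\theta)$ be the real rotation by $\theta$. Put $(\theta_0,\theta_1)=(0,\frac\pi4)$ and $(\phi_0,\phi_1)=(\frac\pi8,-\frac\pi8)$. Controlled on the setting $a$, apply
\begin{equation}
\big(R(\theta_a)\otimes\Id\big)\ \mathrm{SWAP}\ \big(R(-\phi_a)\otimes\Id\big)
\end{equation}
to the memory and the second bit of the cell. This leaves the memory in the state $R(\theta_a)\ket{b}$. If the next setting is $a'$, the next output equals $b$ with probability $\cos^2(\theta_a-\phi_{a'})$. That probability is $\omega_*$ when $aa'=0$, and $1-\omega_*$ when $aa'=1$, as required. The maximally mixed memory state is stationary, and $W=0$.

The predictive machine in Table~\ref{tab} has leak $H(A)=\ln2$. The remaining entries follow from Result~2, because for $\omega>\frac12$ the box is local exactly when $\omega\le\frac34$, and lies in $\mathcal{Q}$ exactly when $\omega\le\omega_*$~\cite{Tsirelson}.
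\end{proof}

\end{document}
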